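# Sparse Nonlinear Regression: Minimax Rates for All Stationary Points and the Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when all stationary points of $\ell_1$-regularized least squares are accurate in the model $y=f(\mathbf x^\top\beta^*)+\epsilon$, where $\beta^*\in\mathbb R^d$ is $s$-sparse and the known link satisfies $0<a\le f'\le b$. Yang, Wang, Liu, Eldar and Zhang stated the rate $\sqrt{s\log d/n}$ for every continuously differentiable link of this kind. We prove the minimax rate $\sqrt{s\log(ed/s)/n}$, with higher confidence and under a weaker design condition, whenever $f'$ is Hölder continuous of order $1/2$. This requirement is necessary for each individual link. If it fails, there are nearly orthogonal designs on which a stationary point stays at constant distance from $\beta^*$. In particular, the earlier theorem is false in its stated generality. We also show that a sorted $\ell_1$ penalty adapts to $s$, and that any positive Hölder exponent suffices when the large sparse eigenvalues of the design are bounded.

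## 1 Introduction

Let $\beta^*\in\mathbb R^d$ have at most $s$ nonzero entries, and suppose that we observe

$$y_i=f(\mathbf x_i^\top\beta^*)+\epsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

The covariates $\mathbf x_i\in\mathbb R^d$ are fixed. The errors are independent and satisfy $\mathbb Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$, where $\sigma>0$. Throughout, $f$ is known and continuously differentiable, with $0<a\le f'\le b$. The estimator of interest is defined by

$$\underset{\beta\in\mathbb R^d}{\text{minimize}}\ \ L(\beta)+\lambda\|\beta\|_1,\qquad L(\beta)=\frac1{2n}\sum_{i=1}^n\big[y_i-f(\mathbf x_i^\top\beta)\big]^2.\tag{1.2}$$

This program is generally nonconvex, and local methods only find stationary points. We therefore ask for bounds that hold at all stationary points at once.

### 1.1 Main Results

Theorem 1 of Yang et al. (2015) states that, for $\lambda=C\sigma\sqrt{\log d/n}$, every stationary point has $\ell_2$-error $O(\sigma\sqrt{s\log d/n})$. We show that such a statement is governed by

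$$H=\sup_{u\ne v}\frac{|f'(u)-f'(v)|}{|u-v|^{1/2}}\in[0,\infty],\qquad K=b+\frac{\sigma H^2}{2a^2}.\tag{1.3}$$

Suppose that $H<\infty$. For a suitable $\lambda$, with probability at least $1-2(s/ed)^s$, every stationary point satisfies

$$\|\widehat\beta-\beta^*\|_2\lesssim\frac{\sigma K}{a^2}\sqrt{\frac{s\log(ed/s)}n}\qquad\text{and}\qquad\|\widehat\beta-\beta^*\|_1\lesssim\frac{\sigma K}{a^2}\,s\sqrt{\frac{\log(ed/s)}n}.$$

The hidden constants depend only on the column norms and a restricted eigenvalue of the design. No side constraint, bound on $\|\beta^*\|$ or small-noise condition is needed.

Suppose instead that $H=\infty$. Then for every constant $C$ there are designs satisfying all the assumptions of Yang et al. (2015) on which (1.2) has an inconsistent stationary point. For finite large $H$, the same construction shows that $C$ must grow in proportion to $\sigma H^2$, as $K$ does.

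### 1.2 Related Work

Loh and Wainwright (2015) bound the stationary points of nonconvex $M$-estimators under restricted strong convexity and an $\ell_1$ side constraint. Elsener and van de Geer (2018) obtain sharp oracle inequalities for stationary points. Nonlinear links are treated by Mei et al. (2018), Foster et al. (2018) and Takbiri (2026). These three works assume random covariates, a bounded parameter region and at least two bounded derivatives of the link. We compare with them in §4.

For the linear model, Bellec et al. (2018) proved that the Lasso and the Slope estimator of Bogdan et al. (2015) attain the rate $\sqrt{s\log(ed/s)/n}$. Alquier et al. (2019) treat convex Lipschitz losses. On the negative side, Zhang et al. (2017) construct bad local minima for separable penalties on ill-conditioned linear designs. Wang et al. (2026) show that a nonsmooth empirical risk can have spurious minima that the population risk lacks.

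### 1.3 Main Contribution

Our main contribution is a necessary and sufficient condition on the link for all stationary points of (1.2) to be consistent, together with the minimax rate whenever the condition holds. To our knowledge the characterization is new, and the rate for all stationary points is new even for smooth nonlinear links. We also give two ways to handle rougher links: restricting the design, or restricting attention to points of low objective value.

**Organization of the rest of this paper.** The estimators are described in §2 and the theorems are stated in §3. Earlier results are compared in §4. The proofs are in §5, with auxiliary lemmas in Appendix A, and §6 concludes.

## 2 High-dimensional Estimation

Let $X$ be the matrix with rows $\mathbf x_i^\top$ and columns $X_j$. Put $\widehat\Sigma=X^\top X/n$, $\|u\|_n=\|u\|_2/\sqrt n$ and $t_i=\mathbf x_i^\top\beta^*$. The gradient of the loss is

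$$\nabla L(\beta)=-X^\top g/n,\qquad g_i=\big[y_i-f(\mathbf x_i^\top\beta)\big]f'(\mathbf x_i^\top\beta).\tag{2.1}$$

We call $\widehat\beta$ *stationary* if $\nabla L(\widehat\beta)+\lambda\xi=0$ for some $\xi\in\partial\|\widehat\beta\|_1$. We call it *approximately stationary* if $\|\nabla L(\widehat\beta)+\lambda\xi\|_\infty\le\lambda/40$ for some such $\xi$. The second condition can be checked from the data and serves as a stopping rule for proximal gradient methods.

To see where the exponent $1/2$ comes from, let $\varphi_i(u)=uf'(t_i+u)$. The mean value theorem gives

$$\langle\nabla L(\beta^*+\delta),\delta\rangle\ge a^2\|X\delta\|_n^2-\frac1n\sum_{i=1}^n\epsilon_i\varphi_i(\mathbf x_i^\top\delta).\tag{2.2}$$

The last sum must be bounded uniformly in $\delta$. A contraction inequality would do this if $\varphi_i$ were Lipschitz, but that fails even for $f(u)=2u+\cos u$. When $H<\infty$, however, $\varphi_i$ lies between two Lipschitz functions whose gap is a small multiple of $u^2$. The first term of (2.2) absorbs a gap of this size.

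## 3 Theoretical Results

For $v\in\mathbb R^d$, let $v_{(1)}\ge\dots\ge v_{(d)}$ be the ordered absolute values of its entries. With $1\le s\le d$ and $w_j=\sqrt{\log(ed/j)}$, define

$$P(v)=\Big(s\sum_{j\le s}v_{(j)}^2\Big)^{1/2},\qquad T(v)=\sum_{j>s}v_{(j)},\qquad\|v\|_*=\sum_{j=1}^dw_jv_{(j)}.$$

Let $\rho_-(k)$ and $\rho_+(k)$ be the minimum and maximum of $\|Xv\|_n^2$ over $k$-sparse unit vectors.

### 3.1 Theory of Parameter Estimation

**Assumption 1.** Restricted-Eigenvalue$(s,\kappa)$. For some $\kappa>0$, we have $\|Xv\|_n\ge\kappa\|v\|_2$ whenever $T(v)\le\frac54P(v)$.

This is a variant of the condition of Bickel et al. (2009). Yang et al. (2015) assume instead that

$$\rho_+(k)/\rho_-(2k+s)\le1+k/(2s)\quad\text{for some }k\ge2s.\tag{3.1}$$

In §A.1 we check that (3.1) implies Assumption 1 with $\kappa^2=\rho_-(k+s)/16$.

**Assumption 2.** Bounded-Design$(D)$. Every column satisfies $\|X_j\|_n^2\le D$.

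This is their second assumption. Testing Assumption 1 on a coordinate vector shows that $\kappa^2\le\rho_+(1)\le D$.

**Theorem 1.** Suppose that $H<\infty$ and that Assumptions 1 and 2 hold. With probability at least $1-2(s/ed)^s$, for every

$$\lambda\ge480\,\sigma K\sqrt{D\log(ed/s)/n}\tag{3.2}$$

and every approximately stationary point $\widehat\beta$ of (1.2), the error $\delta=\widehat\beta-\beta^*$ satisfies

$$\|X\delta\|_n\le\frac{6\lambda\sqrt s}{a^2\kappa},\qquad\|\delta\|_2\le\frac{40\lambda\sqrt s}{a^2\kappa^2},\qquad\|\delta\|_1\le\frac{40\lambda s}{a^2\kappa^2}.\tag{3.3}$$

The numerical constants are not optimized. For Gaussian noise and $s\le d/8$, Theorem 2 of Yang et al. (2015) gives a minimax lower bound of order $\sigma^2s\log(ed/s)/(b^2\rho_+(2s)n)$ for the squared $\ell_2$-error. Equality in (3.2) matches its dependence on $(n,d,s)$ throughout this range. A bound with $\log d$ does not match it when $s=d^{1-o(1)}$. The failure probability also improves from $1/d$ to $2(s/ed)^s$.

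Since $H^2\le b\|f''\|_\infty$, Theorem 1 covers every link with bounded second derivative. The next theorem shows that its smoothness hypothesis cannot be weakened.

**Theorem 2.** Let $f$, $\sigma>0$ and $C>0$ satisfy

$$\sigma H^2>40\,b^2\max\{C,b\},\tag{3.4}$$

where $H=\infty$ is allowed. Let the $\epsilon_i$ be uniform on $\{-\sigma,\sigma\}$. There are constants $c>0$ and $\beta_0\neq0$ and, for all large even $n$, deterministic designs with $d=n^2$, such that:

(i) $\max_{j,k}|\widehat\Sigma_{jk}-\mathbb 1\{j=k\}|\to0$;

(ii) for $\beta^*=\beta_0e_1$ and $\lambda=C\sigma\sqrt{\log d/n}$, with probability tending to one, (1.2) has a stationary point with $\|\widehat\beta-\beta^*\|_2\ge c$.

By (i), these designs satisfy (3.1) with $s=1$ and $k=2$. They also satisfy Assumptions 1 and 2 with $\kappa\to1$ and $D\to1$. The two theorems therefore give a characterization.

**Corollary 3.** Fix $f$ and $\sigma>0$. Consider all sequences of models (1.1) with $d\to\infty$ and $s\log d/n\to0$ that satisfy Assumptions 1 and 2 with $\kappa=1/2$ and $D=2$. The following are equivalent.

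(a) There is a constant $C>0$ such that, along every such sequence, the largest $\ell_2$-error of a stationary point with $\lambda=C\sigma\sqrt{\log d/n}$ tends to zero in probability.

(b) $f'$ is Hölder continuous of order $1/2$ on $\mathbb R$.

Indeed, Theorem 1 gives (a) with $C=960K$ when $H<\infty$, and Theorem 2 excludes every $C$ when $H=\infty$. Moreover, if $40b^3<\sigma H^2<\infty$, the infimum of the admissible constants lies between $\sigma H^2/(40b^2)$ and $960K$. Thus the dependence of (3.2) on $\sigma H^2$ is sharp up to a factor of order $(b/a)^2$.

### 3.2 Adaptation and Rougher Links

Replacing $\log(ed/s)$ by $\log(ed)$ in (3.2) gives a choice of $\lambda$ that does not involve $s$. The sorted penalty keeps the minimax rate without knowledge of $s$, under the weighted restricted eigenvalue condition of Bellec et al. (2018). Put $\omega^2=\sum_{j\le s}w_j^2$. Since $s!\ge(s/e)^s$, we have $sw_s^2\le\omega^2\le2sw_s^2$.

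**Theorem 4.** Suppose that $H<\infty$, that Assumption 2 holds, and that $\|Xv\|_n\ge\kappa\|v\|_2$ whenever $\sum_{j>s}w_jv_{(j)}\le4\omega\|v\|_2$. Let $\lambda=24\sigma K\sqrt{D/n}$. With probability at least $1-2(s/ed)^s$, every stationary point of $L(\beta)+\lambda\|\beta\|_*$ satisfies $\|\widehat\beta-\beta^*\|_2\le7\lambda\omega/(a^2\kappa^2)$.

The stationary point constructed for Theorem 2 has on the order of $n/\log d$ nonzero entries. If $\lambda$ is calibrated to the sparse eigenvalue of that order, much less smoothness is needed.

**Theorem 5.** Let $s\le n\le d$ and let Assumption 1 hold. Let $h>0$ be such that $|f'(u)-f'(v)|\le b\sqrt{s/n}$ whenever $|u-v|\le h$. Put

$$\ell=\log\frac{ed}s+\log\Big(1+\frac{\sigma b\sqrt{n/s}}{a^2h}\Big),\qquad\rho=\rho_+(\lceil n/\ell\rceil).$$

With probability at least $1-e^{-s\ell}-e^{-n/2}$, for every $\lambda\ge72\sigma b^3a^{-2}\sqrt{\rho\ell/n}$, every stationary point of (1.2) satisfies (3.3).

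If $f'$ is Hölder continuous of any fixed positive order, then $\ell=O(\log(ed/s))$, and the Hölder constant enters only through a logarithm. For independent isotropic sub-Gaussian covariates and $n\gtrsim s\ell$, restricted isometry bounds (Vershynin, 2010) give $\rho\lesssim1$ and $\kappa\gtrsim1$ with high probability. For such designs, every positive Hölder exponent yields the minimax rate.

Finally, points of low objective value need no condition on $H$.

**Proposition 6.** Under Assumptions 1 and 2, the following holds with probability at least $1-2(s/ed)^s$. Let $\lambda$ satisfy (3.2) with $b$ in place of $K$. Then (3.3) holds at every point whose objective value in (1.2) exceeds that of $\beta^*$ by at most $\lambda^2s/(a^2\kappa^2)$.

## 4 Connection to Prior Work

Lemma 6 of Yang et al. (2015) bounds the noise in the directional derivative of $L$. Its proof applies to one fixed $\beta$, but the lemma is then used at the data-dependent point $\widehat\beta$. Theorem 2 shows that this gap cannot be closed under their hypotheses. For

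$$f(u)=\int_0^u\big(1+\min\{|x|,1\}^\alpha\big)\,dx,\qquad0<\alpha<1/2,$$

their Theorem 1 fails for every $\sigma>0$ and every $C$. The constant $C$ supplied by their proof depends only on $b$ and $D$. With that constant, the theorem fails even for $f(u)=2u+\cos u-1$ once $\sigma$ is a large constant. Inequality (5.3) below is a uniform replacement for their lemma.

Mei et al. (2018) prove uniform convergence of the directional gradient at the scale $\sqrt{\log(nd)/n}$. They work on a Euclidean ball with sub-Gaussian covariates, and assume that the directional gradient is a Lipschitz function of the linear predictor. Their classification model has three bounded derivatives. Foster et al. (2018) use two bounded derivatives and bounded data, and their sparse result constrains $\beta$ to the $\ell_1$-ball of radius exactly $\|\beta^*\|_1$. Both works allow saturating links, and Mei et al. also prove uniqueness. We do not address those two questions.

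Takbiri (2026) obtains the rate $\sqrt{s\log d/n}$ for stationary points of a Huberized loss near the truth, with Gaussian measurements, symmetric and possibly heavy-tailed noise, and bounded $f''$. That paper observes that the direct analysis of the squared loss requires $\sigma\|f''\|_\infty\lesssim a^2$. Theorem 1 has no such restriction and holds on all of $\mathbb R^d$.

Several of our tools are borrowed. The contraction step is that of Ledoux and Talagrand (1991, Theorem 4.12), used with a quadratic offset as in Liang et al. (2015). The Gaussian bound involving $\|\cdot\|_*$ follows Bellec et al. (2018). Bounding the support size through the optimality conditions goes back to Bickel et al. (2009) and Belloni and Chernozhukov (2013). Set systems with small intersections are a standard source of incoherent matrices (DeVore, 2007). The steps we believe to be new are the bracketing in Lemma 7, which uses the classical Pasch–Hausdorff envelopes, and the stationary point constructed in §5.2.

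## 5 Proof of the Main Results

We begin with elementary inequalities. For $\delta\in\mathbb R^d$, write $r=\|X\delta\|_n$, $P=P(\delta)$ and $T=T(\delta)$. Then

$$\begin{gathered}\|\delta\|_1\le P+T,\qquad P\le\sqrt s\|\delta\|_2\le P+T,\\ \|\delta\|_*\le w_s(\sqrt2P+T),\qquad\|\beta^*\|_1-\|\beta^*+\delta\|_1\le P-T.\end{gathered}\tag{5.1}$$

The upper bound on $\|\delta\|_2$ uses $\delta_{(j)}\le P/s$ for $j>s$. The bound on $\|\delta\|_*$ uses Cauchy–Schwarz and $\omega^2\le2sw_s^2$. The last inequality uses the sparsity of $\beta^*$.

### 5.1 Proof of Theorem 1

The first lemma is the only place where the Hölder condition is used.

**Lemma 7.** If $H<\infty$, there are $K$-Lipschitz functions $\varphi_i^-\le\varphi_i\le\varphi_i^+$ with $\varphi_i^+(u)-\varphi_i^-(u)\le a^2u^2/\sigma$ for all $u$. In particular, $\varphi_i^\pm(0)=0$.

*Proof.* Write $\varphi_i(v)-\varphi_i(u)=(v-u)f'(t_i+v)+u[f'(t_i+v)-f'(t_i+u)]$. The arithmetic–geometric mean inequality gives

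$$|\varphi_i(v)-\varphi_i(u)|\le b|v-u|+H|u|\,|v-u|^{1/2}\le K|v-u|+\frac{a^2u^2}{2\sigma}.$$

Define $\varphi_i^+(u)=\sup_v\{\varphi_i(v)-K|v-u|\}$ and $\varphi_i^-(u)=\inf_v\{\varphi_i(v)+K|v-u|\}$. These functions bracket $\varphi_i$, and each is within $a^2u^2/(2\sigma)$ of it. As finite envelopes of $K$-Lipschitz functions, they are $K$-Lipschitz. ∎

Let $\epsilon_i^+$ and $\epsilon_i^-$ be the positive and negative parts of $\epsilon_i$. They have a common mean $\mu_i=\mathbb E|\epsilon_i|/2\le\sigma/2$. Define the centered random functions

$$W_i(u)=(\epsilon_i^+-\mu_i)\varphi_i^+(u)-(\epsilon_i^--\mu_i)\varphi_i^-(u).\tag{5.2}$$

The next two lemmas are proved in §A.1.

**Lemma 8.** Let Assumption 2 hold, let $K,\tau>0$, and let the $\varphi_i^\pm$ in (5.2) be any deterministic $K$-Lipschitz functions vanishing at zero. With probability at least $1-2e^{-\tau}$, for all $\delta\in\mathbb R^d$,

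$$\frac1n\sum_{i=1}^nW_i(\mathbf x_i^\top\delta)\le\frac{a^2}4r^2+12\sigma K\sqrt{\frac Dn}\,\|\delta\|_*+\frac{100\sigma^2K^2\tau}{a^2n}.$$

**Lemma 9.** Under Assumption 1, the bounds (3.3) hold for any $\lambda>0$ and $\delta$ with

$$\frac{a^2}4r^2\le\lambda(1.07P-0.95T)+\frac{2\lambda^2s}{a^2\kappa^2}.$$

*Proof of Theorem 1.* By Lemma 7,

$$\epsilon_i\varphi_i(u)\le\epsilon_i^+\varphi_i^+(u)-\epsilon_i^-\varphi_i^-(u)=W_i(u)+\mu_i\big[\varphi_i^+(u)-\varphi_i^-(u)\big]\le W_i(u)+\frac{a^2u^2}2.$$

Insert this into (2.2) and apply Lemma 8 with $\tau=sw_s^2$. With probability at least $1-2(s/ed)^s$, for all $\delta\in\mathbb R^d$,

$$\langle\nabla L(\beta^*+\delta),\delta\rangle\ge\frac{a^2}4r^2-12\sigma K\sqrt{\frac Dn}\,\|\delta\|_*-\frac{100\sigma^2K^2sw_s^2}{a^2n}.\tag{5.3}$$

This event does not depend on $\lambda$. Under (3.2), the first subtracted term is at most $\lambda(\sqrt2P+T)/40$, by (5.1). The second is at most $\lambda^2s/(a^2\kappa^2)$, because $\kappa^2\le D$.

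Now let $\delta=\widehat\beta-\beta^*$. Since $\langle\xi,\delta\rangle\ge\|\widehat\beta\|_1-\|\beta^*\|_1$, approximate stationarity and (5.1) give

$$\langle\nabla L(\widehat\beta),\delta\rangle\le\lambda(P-T)+\lambda(P+T)/40.$$

Combining this with (5.3) verifies the hypothesis of Lemma 9, because $1+(1+\sqrt2)/40<1.07$. ∎

### 5.2 Proof of Theorem 2

Each column of the design other than the first will be a scaled indicator of a small set of observations, plus a weak component shared by these columns. Among many such sets, some contain only positive errors. Activating those columns moves the corresponding observations to a region where $f'$ is larger. This biases the vector $g$ of (2.1) along the shared component, and the bias balances the penalty.

The sets come from the following lemma, proved in §A.2.

**Lemma 10.** Fix $\gamma\in(0,1/2]$. For large even $n$, let $A=\{1,\dots,n/2\}$, $m=\lfloor\gamma\log n\rfloor$ and $d=n^2$. There are deterministic $m$-element sets $S_2,\dots,S_d\subset A$, with pairwise intersections of size at most four, that have the following property. With probability tending to one, there is an index set $J$ of size $\lfloor n/(8m)\rfloor$ such that the sets $S_j$, $j\in J$, are disjoint and contained in $\{i:\epsilon_i=\sigma\}$.

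*Proof of Theorem 2.* **Step 1: constants.** Put $C'=\max\{C,b\}$ and $\Lambda=2\sigma C'$. By (3.4), there are $u_0\in\mathbb R$ and $v_0>0$ such that $\Delta=f'(u_0+v_0)-f'(u_0)$ satisfies

$$\sigma\Delta^2/v_0>40b^2C'.$$

Replacing $f(u)$ by $-f(-u)$ and $(y,\beta)$ by $(-y,-\beta)$ preserves the problem and reflects $f'$. We may therefore assume $\Delta>0$. Set

$$q_0=\frac{\sigma\Delta}{10b^2},\qquad t=u_0-q_0,\qquad\theta=\frac{8q_0}{v_0},\qquad G(x,u)=\big[x-f(t+u)+f(t)\big]f'(t+u).$$

Since $\Delta\le b$, we have $bq_0\le\sigma/10$ and $bv_0\le\sigma/40$. Using also $f'(u_0+v_0)\ge\Delta$, we obtain

$$\begin{gathered}G(\sigma,q_0+v_0)\ge\tfrac78\sigma\Delta,\qquad G(0,q_0)\ge-b^2q_0,\\ G(\sigma,q_0+v_0)-G(\sigma,q_0)\ge\sigma\Delta-b^2q_0-b^2v_0.\end{gathered}$$

Let $M_0=\frac18[G(\sigma,q_0+v_0)-G(\sigma,q_0)]+\frac12G(0,q_0)$. Then

$$\theta M_0\ge\frac{q_0}{v_0}\big(\sigma\Delta-5b^2q_0-b^2v_0\big)=\frac{\sigma^2\Delta^2}{20b^2v_0}-\frac{\sigma\Delta}{10}>\Lambda-\frac{\sigma\Delta}{10},$$

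and hence

$$G(\sigma,q_0+v_0)+\theta M_0>\Lambda.\tag{5.4}$$

If $t=0$, perturb $q_0$ slightly and redefine $t$, $\theta$, $G$ and $M_0$ accordingly. The strict inequality (5.4) persists, so we may assume $t\ne0$. Fix $V>v_0$ with $\theta V/9-1>\sigma/a$. Let $0<\eta<\min\{1,|t|,q_0/2\}$ be a constant, to be taken small in Step 3.

**Step 2: the design.** Apply Lemma 10 with $\gamma=C^2/(2C'^2)$. Then $\Lambda_n:=\lambda\sqrt{n/m}$ satisfies $\Lambda_n\ge\Lambda\ge2\sigma b$ and $\Lambda_n\to\Lambda$. Define $\beta^*=(t/\eta)e_1$ and

$$X_1=\eta\mathbb 1_A+\sqrt{2-\eta^2}\,\mathbb 1_{A^c},\qquad X_j=\sqrt{n/m}\,\mathbb 1_{S_j}+\theta\sqrt{m/n}\,\mathbb 1_A\quad(j\ge2).$$

We have $\widehat\Sigma_{11}=1$. For $j,k\ge2$, we have $\widehat\Sigma_{1j}=O(\sqrt{m/n})$ and $\widehat\Sigma_{jk}=|S_j\cap S_k|/m+O(m/n)$. This proves (i).

**Step 3: the active coordinates.** Let $\bar\epsilon_A$ and $\bar\epsilon_{A^c}$ be the averages of the errors over $A$ and $A^c$. We work on the event that $J$ exists and both averages are at most $n^{-1/4}$ in absolute value. Its probability tends to one.

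Put $U=\bigcup_{j\in J}S_j$ and $p=|U|/n$. Then $p\to1/8$, and $1/9\le p\le1/8$ for large $n$. For $(v,z)\in[v_0,V]\times[-1,1]$, consider

$$\beta(v,z)=\beta^*+ze_1+v\sqrt{m/n}\sum_{j\in J}e_j,\qquad q=\theta pv+\eta z\ge q_0/3.$$

The first coordinate of $\beta(v,z)$ has the sign of $t$. The linear predictor equals $t+q+v$ on $U$ and $t+q$ on $A\setminus U$. Thus $g_i=G(\sigma,q+v)$ on $U$ and $g_i=G(\epsilon_i,q)$ on $A\setminus U$. Since $G$ is affine in its first argument,

$$M:=\frac1n\sum_{i\in A}g_i=p\big[G(\sigma,q+v)-G(\sigma,q)\big]+\tfrac12G(\bar\epsilon_A,q).\tag{5.5}$$

For $j\ge2$,

$$-\nabla_jL=\sqrt{\frac mn}\Big(\frac1m\sum_{i\in S_j}g_i+\theta M\Big).\tag{5.6}$$

The stationarity equations for the coordinates in $J\cup\{1\}$ therefore reduce to $F_1=F_2=0$, where

$$F_1(v,z)=G(\sigma,q+v)+\theta M-\Lambda_n,\qquad F_2(v,z)=\eta M+\frac{\sqrt{2-\eta^2}}n\sum_{i\notin A}g_i-\lambda\,\mathrm{sign}(t).$$

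Both functions are continuous. For a sufficiently small constant $\eta$ and all large $n$, their signs on the boundary are as follows.

- At $v=v_0$, we have $F_1>0$ for all $z$, by (5.4), (5.5) and continuity of $G$.
- At $v=V$, we have $q>\sigma/a$. Hence $g_i<0$ throughout $A$, and $F_1<0$.
- At $z=1$ we have $F_2<0$, and at $z=-1$ we have $F_2>0$. Indeed, all observations in $A^c$ share one linear predictor, so the middle term of $F_2$ is at most $-a^2/4$ at $z=1$ and at least $a^2/4$ at $z=-1$. Also $\lambda\to0$, and $|M|$ is bounded on the rectangle independently of $\eta$ and $n$.

By the Poincaré–Miranda theorem, two continuous functions with these boundary signs have a common zero $(v,z)$ in the rectangle. Let $\widehat\beta=\beta(v,z)$.

**Step 4: the inactive coordinates.** We have $G(\sigma,q+v)\le\sigma b<\Lambda_n$, so $F_1=0$ forces $M>0$. For large $n$, the bound $q\ge q_0/3$ gives $G(\bar\epsilon_A,q)<0$. Then (5.5) yields

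$$G(\sigma,q+v)>G(\sigma,q)>G(-\sigma,q).$$

Thus $g_i\le G(\sigma,q+v)$ for every $i\in A$, and (5.6) gives $-\nabla_jL\le\lambda$ for all $j\ge2$.

The inequality $M>0$ also forces $f(t+q)-f(t)\le\sigma$, since otherwise $g_i<0$ throughout $A$. Therefore $g_i\ge G(-\sigma,q)\ge-2\sigma b\ge-\Lambda_n$ on $A$, and (5.6) gives $-\nabla_jL\ge-\lambda$.

It follows that $\widehat\beta$ is stationary. Finally, $\|\widehat\beta-\beta^*\|_2\ge\sqrt p\,v\ge v_0/3$. ∎

### 5.3 Proof of Theorem 4

Let $\delta=\widehat\beta-\beta^*$ and $T_*=\sum_{j>s}w_j\delta_{(j)}$. Then

$$\|\delta\|_*\le\omega\|\delta\|_2+T_*,\qquad\|\beta^*\|_*-\|\widehat\beta\|_*\le\omega\|\delta\|_2-T_*.$$

For the second inequality, recall that $\|\widehat\beta\|_*$ is the maximum weighted sum over all assignments of the weights to the coordinates. Assign $w_1,\dots,w_s$ to an $s$-element set containing the support of $\beta^*$, in decreasing order of $|\beta_j^*|$. Assign the remaining weights in decreasing order of $|\delta_j|$. The triangle and Cauchy–Schwarz inequalities then give the claim.

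On the event (5.3), stationarity together with $sw_s^2\le\omega^2$ and $\kappa^2\le D$ implies

$$\frac{a^2}4r^2\le\lambda\Big(\frac32\omega\|\delta\|_2-\frac12T_*\Big)+\frac{\lambda^2\omega^2}{5a^2\kappa^2}.$$

Put $x=a^2\kappa^2\|\delta\|_2/(\lambda\omega)$. If $T_*\le4\omega\|\delta\|_2$, then $r\ge\kappa\|\delta\|_2$, so $x^2\le6x+4/5$ and $x\le7$. Otherwise, nonnegativity of the left side gives $x\le2/5$. ∎

### 5.4 Proof of Theorem 5

Define $R=3\sigma b/a^2$, $\nu=18\sigma b\sqrt{\ell/n}$ and

$$Q(\delta,v)=\frac1n\sum_{i=1}^n\epsilon_if'(t_i+\mathbf x_i^\top\delta)\,\mathbf x_i^\top v.$$

The following lemma is proved in §A.2.

**Lemma 11.** In the setting of Theorem 5, with probability at least $1-e^{-s\ell}-e^{-n/2}$, we have $\|\epsilon\|_n\le2\sigma$ and

$$|Q(\delta,v)|\le\nu\sqrt{|I|}\,\|Xv\|_n$$

for all index sets $I$ with $|I|\ge s$ and all $\delta,v$ supported on $I$ with $\|X\delta\|_n\le R$.

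*Proof of Theorem 5.* Work on this event and let $\delta=\widehat\beta-\beta^*$. By (2.2) and stationarity,

$$a^2r^2\le Q(\delta,\delta)+\lambda(P-T).\tag{5.7}$$

By Lemma 9, it suffices to show that

$$Q(\delta,\delta)\le\frac34a^2r^2+\frac{2\lambda^2s}{a^2\kappa^2}.\tag{5.8}$$

Cauchy–Schwarz gives $Q(\delta,\delta)\le2\sigma br$. If $\lambda\sqrt s>\sigma b\kappa$, this is at most $2\lambda\sqrt s\,r/\kappa$, and (5.8) follows.

Suppose now that $\lambda\sqrt s\le\sigma b\kappa$. We have $P-T\le\sqrt s\,r/\kappa$, by Assumption 1 if $T\le P$ and trivially otherwise. Hence (5.7) gives $r\le R$, and so $\|g\|_n\le b(2\sigma+bR)\le5\sigma b^3/a^2$.

Let $v$ equal $\mathrm{sign}(\widehat\beta)$ on $j$ coordinates of the support of $\widehat\beta$, and zero elsewhere. Stationarity gives $\lambda j=\langle g,Xv\rangle/n$. If we could take $j=\lceil n/\ell\rceil$, this would imply $\lambda\le5\sigma b^3a^{-2}\sqrt{\rho\ell/n}$, which is false. Thus $k=\|\widehat\beta\|_0<\lceil n/\ell\rceil$.

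Take $j=k$, and apply Lemma 11 to a set of size $\min\{k+s,d\}$ containing the supports of $\widehat\beta$ and $\beta^*$. Since $\langle g,Xv\rangle/n\le Q(\delta,v)+b^2r\|Xv\|_n$, we get

$$\lambda\sqrt k\le\sqrt\rho\,\big(\nu\sqrt{k+s}+b^2r\big).$$

The condition on $\lambda$ says that $\sqrt\rho\,\nu\le\lambda a^2/(4b^2)\le\lambda/4$. Rearranging gives $\sqrt k+\sqrt s\le\frac43(\sqrt s+\sqrt\rho\,b^2r/\lambda)$. Using Lemma 11 again, together with $\rho\ge\kappa^2$,

$$Q(\delta,\delta)\le\nu\sqrt{k+s}\;r\le\frac{\lambda\sqrt s}{3\kappa}\,r+\frac{a^2}3r^2.$$

This implies (5.8). ∎

### 5.5 Proof of Proposition 6

The functions $\psi_i(u)=f(t_i+u)-f(t_i)$ are $b$-Lipschitz and vanish at zero. Expanding the square gives

$$L(\beta^*+\delta)-L(\beta^*)\ge\frac{a^2}2r^2-\frac1n\sum_i\epsilon_i\psi_i(\mathbf x_i^\top\delta).$$

Apply Lemma 8 with $\varphi_i^\pm=\psi_i$, $K=b$ and $\tau=sw_s^2$, so that $W_i=\epsilon_i\psi_i$. As in §5.1, the right side is at least $a^2r^2/4-\lambda(\sqrt2P+T)/40-\lambda^2s/(a^2\kappa^2)$. By hypothesis and (5.1), the left side is at most $\lambda(P-T)+\lambda^2s/(a^2\kappa^2)$. Lemma 9 completes the proof. ∎

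## 6 Conclusion

Under restricted eigenvalue conditions and sub-Gaussian noise, all stationary points of (1.2) are guaranteed to be consistent at the usual penalty scale exactly when $f'$ is Hölder continuous of order $1/2$. In that case they all attain the minimax rate for a suitable $\lambda$. Our counterexample uses two-point noise, and we do not claim that its stationary point is a local minimizer. We leave open whether the threshold changes when the noise is required to be Gaussian, or when only local minimizers are considered.

## A Proof of Auxiliary Results

### A.1 Proof of Auxiliary Results for Estimation

**Verification of Assumption 1 under (3.1).** Let $I$ index the $s+k$ largest entries of $v$ in absolute value. Lemma 13 of Yang et al. (2015) is deterministic and is unaffected by the gap discussed in §4. When the bracket below is nonnegative, it gives

$$\|Xv\|_n^2\ge\rho_-(s+k)\Big[\|v_I\|_2-\sqrt{\rho_+(k)/\rho_-(s+2k)-1}\;T(v)/\sqrt k\Big]\|v_I\|_2.$$

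Suppose that $T(v)\le\frac54P(v)$, so that $T(v)\le\frac54\sqrt s\|v_I\|_2$. By (3.1), the bracket is at least $(1-\frac5{4\sqrt2})\|v_I\|_2\ge0.116\|v_I\|_2$. Also $\|v_{I^c}\|_2^2\le T(v)^2/k\le\frac{25}{32}\|v_I\|_2^2$. Together these give $\|Xv\|_n^2\ge\rho_-(s+k)\|v\|_2^2/16$.

*Proof of Lemma 8.* Put

$$\Pi(\delta)=\frac{a^2}4\|X\delta\|_n^2+12\sigma K\sqrt{D/n}\,\|\delta\|_*,\qquad\Psi(x)=\exp\Big(\frac{a^2nx}{100\sigma^2K^2}\Big).$$

Fix a finite set $\mathcal F\subset\mathbb R^d$. For random functions $h_1,\dots,h_n$, write

$$\mathcal E[h_i]=\mathbb E\,\Psi\Big(\max_{\delta\in\mathcal F}\Big\{\frac1n\sum_ih_i(\mathbf x_i^\top\delta)-\Pi(\delta)\Big\}\Big).$$

We show that $\mathcal E[W_i]\le2$. The lemma then follows by letting $\mathcal F$ increase to a countable dense set, and applying monotone convergence, continuity and Markov's inequality.

*Symmetrization.* Let $W_i'$ be built from an independent copy $\epsilon_i'$ of $\epsilon_i$. Let $\zeta_i=\epsilon_i-\epsilon_i'$, and let $\chi_i$ be independent uniform signs. Jensen's inequality and exchangeability give $\mathcal E[W_i]\le\mathcal E[\chi_i(W_i-W_i')]$. The function $W_i-W_i'$ vanishes at zero. It is $K|\zeta_i|$-Lipschitz, because $|x^+-y^+|+|x^--y^-|=|x-y|$.

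*Contraction.* Let $\psi$ be $c$-Lipschitz with $\psi(0)=0$, and let $(\alpha_k,u_k)$ be finitely many pairs of reals. Put $M_\pm=\max_k\{\alpha_k\pm\psi(u_k)\}$ and $N_\pm=\max_k\{\alpha_k\pm cu_k\}$. Then

$$\max\{M_+,M_-\}\le\max_k\{\alpha_k+c|u_k|\}=\max\{N_+,N_-\},$$

$$M_++M_-\le\max_{k,l}\{\alpha_k+\alpha_l+c|u_k-u_l|\}\le N_++N_-.$$

Since $\Psi$ is convex and increasing, these inequalities imply $\Psi(M_+)+\Psi(M_-)\le\Psi(N_+)+\Psi(N_-)$. Apply this to one sign $\chi_i$ at a time, conditionally on everything else. As $\chi_i|\zeta_i|$ has the law of $\zeta_i$, we obtain $\mathcal E[W_i]\le\mathcal E[u\mapsto K\zeta_iu]$.

*Gaussian comparison.* Let $Z_1,Z_2,\dots$ be independent standard normal variables. We have $\mathbb P(|\zeta_i|>x)\le2e^{-x^2/(4\sigma^2)}$. Hence $|\zeta_i|$ is stochastically dominated by

$$\sqrt2\sigma\big(2\log2+Z_1^2+Z_2^2\big)^{1/2}\le\sqrt2\sigma\big(|Z_1|+|Z_2|+\sqrt{\pi\log2}\;\mathbb E|Z_3|\big).$$

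For a nonnegative convex function $F$, the even part $[F(x)+F(-x)]/2$ is convex and nondecreasing on $[0,\infty)$. The variable $\zeta_i$ is symmetric, and $\sqrt2(2+\sqrt{\pi\log2})<5$. Jensen's inequality applied to the even part therefore gives $\mathbb EF(\zeta_i)\le\mathbb EF(5\sigma Z_1)$.

The integrand of $\mathcal E[u\mapsto K\zeta_iu]$ is convex in each $\zeta_i$. Replacing the coordinates one at a time yields

$$\mathcal E[W_i]\le\mathcal E[u\mapsto5\sigma KZ_iu].\tag{A.1}$$

*The Gaussian bound.* Let $Z=(Z_1,\dots,Z_n)$ and $Y=X^\top Z/\sqrt n$. Each $Y_j$ is centered normal with variance at most $D$, so $\mathbb Ee^{Y_j^2/(5D)}\le\sqrt{5/3}<e/2$. With probability at least $1/2$, we thus have $\sum_je^{Y_j^2/(5D)}\le ed$. This implies $Y_{(j)}\le\sqrt{5D}\,w_j$ for every $j$. Consequently, the closed set

$$\mathcal K=\big\{z\in\mathbb R^n:\langle z,X\delta\rangle\le\sqrt{5Dn}\,\|\delta\|_*\text{ for all }\delta\big\}$$

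has Gaussian measure at least $1/2$. Let $\Gamma$ be the Euclidean distance from $Z$ to $\mathcal K$. The Gaussian isoperimetric inequality gives $\mathbb P(\Gamma>x)\le e^{-x^2/2}$, and hence $\mathbb Ee^{\Gamma^2/4}\le2$. Since $5\sqrt5<12$, for every $\delta$,

$$\frac{5\sigma K}n\langle Z,X\delta\rangle-\Pi(\delta)\le\frac{5\sigma K\Gamma}{\sqrt n}\,r-\frac{a^2}4r^2\le\frac{25\sigma^2K^2\Gamma^2}{a^2n}.$$

The right side of (A.1) is therefore at most $\mathbb Ee^{\Gamma^2/4}\le2$. ∎

*Proof of Lemma 9.* Put $r_0=\lambda\sqrt s/(a^2\kappa)$. Suppose first that $T\le\frac54P$. Then $\|\delta\|_2\le r/\kappa$ and $P\le\sqrt s\,r/\kappa$. The hypothesis gives $r^2\le4.28\,r_0r+8r_0^2$, so $r\le6r_0$. The other two bounds follow, using $\|\delta\|_1\le\frac94P$.

If $T>\frac54P$, then $1.07P-0.95T\le-0.094T$. The hypothesis gives $r^2\le8r_0^2$ and $0.094T\le2\lambda s/(a^2\kappa^2)$. Hence $P+T\le1.8T\le40\lambda s/(a^2\kappa^2)$, and (5.1) gives the remaining bounds. ∎

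### A.2 Proof of Technical Lemmas

*Proof of Lemma 10.* Let $N=n/2$. Draw the $S_j$ independently and uniformly among the $m$-element subsets of $A$, independently of the errors. Two of them share five points with probability at most $(m^2/N)^5$. There are fewer than $n^4$ pairs, so all intersections have size at most four with probability tending to one.

With probability tending to one, at least $0.45N$ errors in $A$ are positive. Condition on such errors and scan the sets in order. Accept a set if it contains only positive errors and is disjoint from the sets already accepted. Stop after $\lfloor n/(8m)\rfloor$ acceptances.

The accepted sets cover at most $N/4$ points, so at least $N/5$ admissible points always remain. For large $n$, each draw is therefore accepted with conditional probability at least

$$(1/5-m/N)^m\ge6^{-m}\ge n^{-0.9}.$$

In an infinite sequence of draws, the expected number needed is at most $n^{1.9}$. By Markov's inequality, $n^2-1$ draws suffice with probability tending to one.

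Both properties thus hold with joint probability $1-o(1)$. By Fubini's theorem, some fixed family has the intersection property and admits $J$ with probability $1-o(1)$ over the errors. ∎

*Proof of Lemma 11.* Sub-Gaussianity gives $\mathbb Ee^{\epsilon_i^2/(4\sigma^2)}\le\sqrt2$. Hence $\|\epsilon\|_n\le2\sigma$ except with probability at most $2^{n/2}e^{-n}\le e^{-n/2}$. This proves the claim for $|I|>n$, by Cauchy–Schwarz.

Fix $j$ with $s\le j\le n$. For $|I|=j$, let $E_I$ be the span of the columns indexed by $I$. Choose an $h\sqrt j$-net of the ball of radius $R\sqrt n$ in $E_I$, with at most $(1+2R\sqrt{n/j}/h)^j$ points. Choose also a $1/2$-net of the unit sphere of $E_I$, with at most $5^j$ points.

The number of triples $(I,u,z)$, with $u$ in the first net and $z$ in the second, is at most $30^je^{j\ell}\le e^{5j\ell}$. For each triple, the sum $\sum_i\epsilon_if'(t_i+u_i)z_i$ exceeds $4\sigma b\sqrt{j\ell}$ with probability at most $e^{-8j\ell}$. Therefore, except with probability at most $e^{-3j\ell}$,

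$$\Big|\sum_i\epsilon_if'(t_i+u_i)z_i\Big|\le8\sigma b\sqrt{j\ell}\,\|z\|_2\tag{A.2}$$

for all such $I$ and $u$ and all $z\in E_I$.

Since $n\le d$, we have $\binom nj\le e^{j\ell}$. The same argument gives $\|\epsilon_B\|_2\le8\sigma\sqrt{j\ell}$ for all $B\subset\{1,\dots,n\}$ with $|B|\le j$, except with probability at most $e^{-3j\ell}$. Summed over $j\ge s$, these failure probabilities are at most $e^{-s\ell}$.

Given $\delta$, choose a net point $u$ with $\|X\delta-u\|_2\le h\sqrt j$. The set $B=\{i:|\mathbf x_i^\top\delta-u_i|>h\}$ has at most $j$ elements. Replacing $u$ by $X\delta$ changes the sum in (A.2) by at most

$$\big(b\|\epsilon_B\|_2+b\sqrt{s/n}\,\|\epsilon\|_2\big)\|z\|_2\le10\sigma b\sqrt{j\ell}\,\|z\|_2.$$

Taking $z=Xv$ and dividing by $n$ proves the lemma. ∎
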